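# On the Failed Cuts of a Reliable Network: Size-Independent Bounds and an Application to Endogenous Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undirected networks whose links fail independently. Let $U$ be the probability that the network becomes disconnected. We prove that, whenever $U\le 1/2$, (i) the expected number of failed cuts lies between $U$ and $U+CU^{3/2}$, and (ii) the probability of at least $k$ components is at most $C(k)U^{k/2}$. The constants depend neither on the size of the network nor on the failure probabilities, and the exponents are best possible. We apply these bounds to the humanitarian logistics problem when the only second-stage costs are penalties for separated origin–destination pairs and the unreinforced network has $U\le1/2$. The expected penalty is then approximated, for all reinforcement decisions at once, by a convex sum of polynomially many exponentials. The error is $O(\sqrt U)$ times the expected penalty plus $O(U^a)$ times the sum of all penalties, for any fixed $a$.

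**Keywords.** Stochastic programming; Endogenous uncertainty; Network reliability; Convexification; Scenario generation.

## 1 INTRODUCTION

### 1.1 Decision-dependent probabilities

Reinforcing a bridge changes the probability that it survives a disaster, so planning such investments is a stochastic program with endogenous uncertainty. Flach and Poggi de Aragão [7] observed that the logarithm of the probability of a scenario is affine in the binary reinforcement decisions. The expected cost is therefore a sum of exponentials, which tangent inequalities turn into a mixed-integer linear program.

This sum has one term for every configuration of the links. For large networks they sample configurations from the unreinforced distribution and reweight them, and they leave the adequate number of samples for future study.

### 1.2 Motivation and related bibliography

When the cost arises from isolation, a more economical notion of scenario is the failure of a *cut*, whose probability is also the exponential of an affine function. Adding these probabilities is the rare-event approximation of reliability engineering [1]. It counts a configuration once for each cut that fails in it, and a network with $n$ nodes has $2^{n-1}-1$ cuts. The question is whether the overcount is small *merely because the network is reliable*, however large the network may be.

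Lomonosov and Polesskii [16] showed that the cycle is the least reliable network of a given size and minimum cut. Karger [11] showed that small cuts account for almost all disconnections when a minimum cut fails with probability at most $n^{-2-\epsilon}$. Harris and Srinivasan [10] refined the analysis of the expected number $Z$ of failed cuts.

The strongest comparison known to us is the phase transition of Karger [14]. In the form used by Cen et al. [4], it gives $Z=(1+O(1/\log n))U$ once $U$ falls below a threshold that is only guaranteed to be $n^{-O(1/\log\log n)}$. It does not cover a family of growing networks with a small fixed value of $U$.

### 1.3 Objective and contributions

We remove the dependence on $n$ and determine the order of the error. The contributions are:

1) **A reduction scheme.** For the purpose of counting components, a network is replaced by a random contraction whose expected size is controlled by the desired accuracy and the mean number of components. This gives size-independent bounds on the variance and the exponential moments of the number of components.

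2) **Sharp cut bounds.** For $U\le1/2$ we obtain $U\le Z\le U+CU^{3/2}$, together with a version for the separation of two given nodes.

3) **Scenario generation.** For disconnection penalties, and an unreinforced network with $U\le1/2$, we obtain a convex approximation of the form used in [7], of polynomial size and with an error bound valid for all decisions.

Our constants are very large, and we make no attempt to optimize them.

### 1.4 Outline

Chapter 2 formulates the problem and states the results. Chapter 3 presents the reduction scheme. Chapters 4, 5 and 6 prove the three theorems, and Chapter 7 concludes. Annex A proves an auxiliary inequality.

## 2 HUMANITARIAN LOGISTICS PROBLEM

### 2.1 Literature review

Peeta et al. [19] treat link reinforcement through a first-order approximation of the objective. Later methods include constraint propagation [20], sample average approximation [24] and successive refinement [17]. Barrera et al. [2] use convex envelopes for series-parallel graphs. Randomized approximation schemes exist for *evaluating* all-terminal unreliability [11], all-terminal reliability [9] and two-terminal reliability [5] at a fixed decision.

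### 2.2 Mathematical formulation

A *network* is a finite undirected graph $(V,E)$, with loops and parallel links allowed, and weights $w_e\in[0,\infty)$. Link $e$ fails with probability $\mathrm e^{-w_e}$, independently of the others. Reinforcement raises the weights:

$$w_e(x)=w_e^0+\delta_ex_e,\qquad \delta_e\ge0 .$$

Thus $x_e=1$ multiplies the failure probability by $\mathrm e^{-\delta_e}$. The problem is

$$(P)\qquad \text{Min}\quad r^Tx+F(x)\qquad\text{subject to: } x\in X, \tag{2.1}$$

$$F(x)=\sum_i d_i\Pr\nolimits_{w(x)}(s_i\text{ and }t_i\text{ are separated}), \tag{2.2}$$

where:

- $X\subseteq[0,1]^E$ is the compact set of feasible decisions, binary in [7];
- $r\ge0$ is the vector of investment costs;
- $d_i\ge0$ is the penalty of the origin–destination pair $(s_i,t_i)$, and $d=\sum_id_i$.

Link capacities and transportation costs, which appear in [7], are absent here.

### 2.3 Main results

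Let $\Pi$ be the partition of $V$ into components of surviving links. Put

$$n=|V|,\qquad \kappa=|\Pi|,\qquad m=\mathbb E\kappa-1,\qquad U=\Pr(\kappa\ge2).$$

Let $\sigma_{st}$ be the probability that $s$ and $t$ are separated, and let $\sigma_e$ be this probability for the ends of $e$. We write $\partial S$ for the links leaving $S$, and $w(A,B)$ for the total weight of the links between $A$ and $B$.

A *cut* is an unordered partition of $V$ into nonempty sets $S$ and $V\setminus S$. It *fails* if all links of $\partial S$ fail. Define

$$Z=\sum_{\text{cuts }S}\mathrm e^{-w(\partial S)}=\mathbb E[2^{\kappa-1}-1], \tag{2.3}$$

and let $z_{st}$ be the same sum restricted to the cuts that separate $s$ from $t$. Constants depend only on their displayed arguments.

**Theorem 1.** There are an absolute constant $C_1$ and, for each $q>1$, a constant $\lambda(q)$ such that every network satisfies

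$$\operatorname{Var}\kappa\le C_1m,\qquad \mathbb E[q^{\kappa-1}]\le \mathrm e^{\lambda(q)m},\qquad (1-U)\,m\le C_1U .$$

**Theorem 2.** Every network with $U\le1/2$ satisfies:

(a) $U\le Z\le U+CU^{3/2}$;

(b) $\Pr(\kappa\ge k)\le C(k)\,U^{k/2}$ for every integer $k\ge3$;

(c) $0\le z_{st}-\sigma_{st}\le C(a)\big(\sqrt U\,\sigma_{st}+U^a\big)$ for all nodes $s\ne t$ and integers $a\ge1$.

**Theorem 3.** Fix an integer $a\ge1$, and suppose that the unreinforced network has disconnection probability $U_0\le1/2$. A randomized algorithm using polynomially many arithmetic operations produces cuts $S_j$ and coefficients $\gamma_j\ge0$ with the following property. With probability at least $2/3$, the convex function

$$\widetilde F(x)=\sum_j\gamma_j\exp\Big(-\sum_{e\in\partial S_j}\delta_ex_e\Big) \tag{2.4}$$

satisfies

$$|\widetilde F(x)-F(x)|\le C(a)\big(\sqrt{U_0}\,F(x)+U_0^a\,d\big)\qquad\forall x\in[0,1]^E. \tag{2.5}$$

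**Example.** On a cycle of $k$ links, each failing with probability $p\to0$, we have $U\sim\binom k2p^2$ and $\Pr(\kappa\ge k)=p^k$. For $k=3$ we also have $Z-U=2p^3$. The exponents in (a) and (b) are therefore best possible.

Next, join $s$ and $t$ by $k=\lceil p^{-3/2}\rceil$ disjoint paths of two links. Then $U\to0$, while $z_{st}/\sigma_{st}=(1-p/2)^{-k}\to\infty$. The additive term in (c) thus cannot be omitted.

## 3 REDUCTION SCHEME

### 3.1 Exposure of weights

If $0\le v\le w$, the surviving links can be generated as the union of two independent sets, drawn with weights $v$ and $w-v$. To *expose* $v$ in a network $G$ is to draw the first set, contract its components and keep all links, now with weights $w-v$.

Call the resulting random network $G'$. Running $G'$ and undoing the contraction generates $\Pi$, so

$$\mathbb E\,m(G')=m(G),\qquad \mathbb E\,\sigma_e(G')=\sigma_e(G).$$

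We use two elementary identities. Adding a link lowers $\kappa$ by one exactly when its ends were separated. Hence

$$\partial m/\partial w_e=-\sigma_e. \tag{3.1}$$

A set $A$ is a component exactly when it is internally connected and $\partial A$ fails. Hence, for a family $\mathcal A$ of disjoint nonempty sets,

$$\Pr(\mathcal A\subseteq\Pi)=\exp\Big(\sum_{\{A,B\}\subseteq\mathcal A}w(A,B)\Big)\prod_{A\in\mathcal A}\Pr(A\in\Pi). \tag{3.2}$$

In view of (3.2), we measure the interaction among components by

$$\varphi(\mathcal A)=\sum_{\{A,B\}\subseteq\mathcal A}\big(1-\mathrm e^{-w(A,B)}\big),\qquad \Phi=\mathbb E\,\varphi(\Pi).$$

### 3.2 Links whose ends are often separated

The first proposition says that $m$ is approximately log-convex. It rests on the fact that a link touches at most two components.

**Proposition 1.** Let $n\ge2$ and $0\le u\le w$, and let $\phi(t)$ be the value of $m$ under the weights $w-tu$. Then $\phi$ is nondecreasing and convex on $[0,1]$, and

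$$\phi(t)\le\phi(0)^{1-\sqrt t}\,\phi(1)^{\sqrt t}. \tag{3.3}$$

**Proof.** By (3.1), $\phi'(t)=\sum_eu_e\sigma_e(w-tu)$, which is nonnegative and nondecreasing.

Fix a root node and draw a configuration with weights $w-tu$. Let $\mathcal R$ be the family of its components that avoid the root. Then

$$\mathbb E|\mathcal R|=\phi(t),\qquad \mathbb E\sum_{A\in\mathcal R}u(\partial A)\le2\phi'(t).$$

Add an independent configuration with weights $tu$. Each $A\in\mathcal R$ remains a component with probability $\mathrm e^{-tu(\partial A)}$. By Jensen's inequality,

$$\phi(0)\ge\mathbb E\sum_{A\in\mathcal R}\mathrm e^{-tu(\partial A)}\ge\phi(t)\exp\big(-2t\phi'(t)/\phi(t)\big).$$

For $y(t)=\ln(\phi(t)/\phi(0))$ this reads $y\le2ty'$. Thus $y(t)/\sqrt t$ is nondecreasing on $(0,1]$, which gives (3.3). ■

**Proposition 2.** For every network and every $k\ge1$,

$$\sum_{e:\ \sigma_e\ge \mathrm e^{-k}}w_e\sigma_e\le100k^2m .$$

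**Proof.** We may assume $n\ge2$. Let $u$ equal $w$ on the links in the sum and $0$ elsewhere. Put $h=\phi'(0)/\phi(0)$, so that the sum equals $hm$. Since $\phi'\le u(E)\le\mathrm e^k\phi'(0)$, we have $\phi(1)\le(1+\mathrm e^kh)\phi(0)$.

There is nothing to prove if $h\le100$. Otherwise, convexity gives $\phi(1/h)\ge2\phi(0)$, and (3.3) yields

$$\ln2\le\frac{\ln(1+\mathrm e^kh)}{\sqrt h}\le\frac{k+\ln(1+h)}{\sqrt h}\le\frac k{\sqrt h}+\frac12 .$$

Therefore $\sqrt h\le6k$. ■

### 3.3 Links whose ends are rarely separated

Exposing part of the weight of a link with small $\sigma_e$ reveals very little. The gain is of the kind found in Talagrand's variance inequality [22].

**Proposition 3.** For any exposure $v$, both $\operatorname{Var}m(G')$ and $\Phi(G)-\mathbb E\,\Phi(G')$ are at most $\sum_ev_e\sigma_e$. If $v_e\in\{0,w_e/3\}$ for every $e$, both are at most $\sum_ev_e\sigma_e^{4/3}$.

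**Proof.** *Variance.* Regard $m(G')$ as a function of the exposed set. Let $b_e$ be the value of $\sigma_e(G')$ when $e$ is removed from that set. Inserting $e$ lowers $m(G')$ by $b_e$ and makes $\sigma_e(G')$ zero. The Efron–Stein inequality gives

$$\operatorname{Var}m(G')\le\sum_e(1-\mathrm e^{-v_e})\,\mathrm e^{-v_e}\,\mathbb E[b_e^2]\le\sum_ev_e\,\mathbb E[\sigma_e(G')^2].$$

The last expectation is always at most $\sigma_e$. In the special case it is at most $\sigma_e^{4/3}$, by Annex A applied to the indicator $\chi_e$ that the ends of $e$ are separated.

*Interaction.* When $\chi_e=1$, let $A_e,B_e\in\Pi$ contain the two ends of $e$. Then

$$\Phi(G)-\mathbb E\,\Phi(G')=\mathbb E\sum_{\{A,B\}\subseteq\Pi}\mathrm e^{-(w-v)(A,B)}\big(1-\mathrm e^{-v(A,B)}\big)\le\sum_ev_e\,\mathbb E\big[\chi_e\,\mathrm e^{-(w-v)(A_e,B_e)}\big].$$

The last expectation is again at most $\sigma_e$. Summing (3.2) over disjoint sets $A,B$ that contain the respective ends of $e$ gives

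$$\mathbb E\big[\chi_e\,\mathrm e^{-w(A_e,B_e)}\big]\le\sigma_e^2 .$$

In the special case $w-v\ge2w/3$. Hölder's inequality then bounds the expectation by $(\sigma_e^2)^{2/3}\sigma_e^{1/3}\le\sigma_e^{4/3}$. ■

Taking $v=w$ shows that every network satisfies

$$\operatorname{Var}\kappa\le w(E),\qquad\Phi\le w(E). \tag{3.4}$$

### 3.4 The reduction algorithm

Fix a network $G$ with $n\ge2$ and an integer $K\ge1$, and let $m=m(G)>0$. For the *current* network of the procedure below, write

$$D=\sum_ew_e\sigma_e,\qquad L_k=\sum_{e:\ \sigma_e<\mathrm e^{-k}}w_e\sigma_e .$$

The procedure is used only in proofs. The expectation in line 3 is over all previous draws, so the number of iterations is deterministic.

```
1  Choose an integer k0 ≥ K with D(G) ≤ 101 (k0+1)² m
2  For k = k0, k0−1, ..., K
3     While E[L_k] > exp(−k) m
4        Expose one third of the weight of each link with σ_e < exp(−k)
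5     End While
6  End For
7  Expose the whole weight of each link with σ_e < exp(−K)
```

**Proposition 4.** The procedure terminates. For an absolute constant $C_0$, its output $G^*$, with weights $w^*$, satisfies

$$\mathbb E\,w^*(E)\le100K^2\mathrm e^Km, \tag{3.5}$$

$$\operatorname{Var}m(G^*)\le C_0\mathrm e^{-K/4}m,\qquad\Phi(G)-\mathbb E\,\Phi(G^*)\le C_0\mathrm e^{-K/4}m. \tag{3.6}$$

**Proof.** The quantities $\sigma_e$ and $m$ of the current network are martingales. Each execution of line 4 therefore lowers $\mathbb ED$ by exactly $\mathbb EL_k/3$, so each While loop ends.

When the loop for $k$ ends, Proposition 2 gives

$$\mathbb ED\le100k^2m+\mathrm e^{-k}m\le101k^2m .$$

Consequently every loop begins with $\mathbb ED\le101(k+1)^2m$. This also bounds the sum of $\mathbb EL_k/3$ over its iterations.

By Proposition 3, one execution of line 4 contributes at most $\mathrm e^{-k/3}\,\mathbb EL_k/3$ to each left-hand side in (3.6). For the variance we use the orthogonality of martingale increments. Line 7 contributes at most $\mathbb EL_K\le\mathrm e^{-K}m$. The total is at most

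$$\Big(\mathrm e^{-K}+101\sum_{k\ge K}(k+1)^2\mathrm e^{-k/3}\Big)m\le C_0\mathrm e^{-K/4}m .$$

Finally, the links that retain weight after line 7 had $\sigma_e\ge\mathrm e^{-K}$ just before it. Applying Proposition 2 at that moment and taking expectations gives (3.5). ■

## 4 THE NUMBER OF COMPONENTS

This chapter proves Theorem 1, which is trivial for $n=1$.

### 4.1 Variance

Apply Proposition 4 with $K=1$, and apply (3.4) to $G^*$. With $C_1=C_0+100\mathrm e$, we obtain

$$\operatorname{Var}\kappa=\operatorname{Var}m(G^*)+\mathbb E\operatorname{Var}(\kappa\mid G^*)\le C_1m,\qquad\Phi\le C_1m. \tag{4.1}$$

By Cauchy–Schwarz,

$$m^2\le U\,\mathbb E(\kappa-1)^2\le U(C_1m+m^2).$$

This gives $(1-U)m\le C_1U$.

### 4.2 Exponential moments

Fix $q>1$, and write $\mathbb E_q[Y]=\mathbb E[Yq^\kappa]/\mathbb E[q^\kappa]$. We first transfer the bound on $\Phi$ to this tilted measure, using the cluster-colouring device of the random-cluster model [3].

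Let $\mathcal B$ be a fixed family of disjoint sets. Conditionally on $\mathcal B\subseteq\Pi$, the links among the remaining nodes keep their original independent laws. Applying (4.1) to the network on those nodes gives

$$\mathbb E\big[\mathbf 1_{\mathcal B\subseteq\Pi}\,\varphi(\Pi\setminus\mathcal B)\big]\le C_1\,\mathbb E\big[\mathbf 1_{\mathcal B\subseteq\Pi}\,|\Pi\setminus\mathcal B|\big].$$

Multiply by $(q-1)^{|\mathcal B|}$ and sum over $\mathcal B$. Each pair of components receives total weight $q^{\kappa-2}$ on the left. Each component receives total weight $q^{\kappa-1}$ on the right. Hence

$$\mathbb E_q\,\varphi(\Pi)\le C_1q\,\mathbb E_q\kappa. \tag{4.2}$$

Given $\Pi$, draw a graph $H$ on the components by joining each pair $A,B$ independently with probability $1-\mathrm e^{-w(A,B)}$. Let $\alpha$ be its independence number. Turán's theorem gives $\alpha\ge\kappa^2/(\kappa+2|E(H)|)$. By Cauchy–Schwarz and (4.2),

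$$\mathbb E_q\alpha\ge\frac{(\mathbb E_q\kappa)^2}{\mathbb E_q\kappa+2\,\mathbb E_q\varphi(\Pi)}\ge\frac{\mathbb E_q\kappa}{1+2C_1q}. \tag{4.3}$$

By (3.2), a family $\mathcal A$ of disjoint sets is an independent set of $H$ with probability exactly $\prod_{A\in\mathcal A}\Pr(A\in\Pi)$. For every $\lambda>0$ we therefore have

$$\mathbb E(1+\lambda)^\alpha\le\mathbb E\sum_{\mathcal A\text{ independent}}\lambda^{|\mathcal A|}\le\prod_{A\subseteq V}\big(1+\lambda\Pr(A\in\Pi)\big)\le\mathrm e^{\lambda(m+1)} .$$

Choose $\lambda=\lambda(q)=q^{1+2C_1q}-1$. Jensen's inequality and (4.3) give $\mathbb E_q[(1+\lambda)^\alpha q^{-\kappa}]\ge1$. Thus

$$\mathbb E[q^\kappa]\le\mathbb E(1+\lambda)^\alpha\le\mathrm e^{\lambda(m+1)}. \tag{4.4}$$

Finally, apply (4.4) to $N$ copies of the network glued at one node. The quantity $\kappa-1$ is additive over the copies, so

$$\big(\mathbb E[q^{\kappa-1}]\big)^N\le\mathrm e^{\lambda(Nm+1)}.$$

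Taking $N$-th roots and letting $N\to\infty$ completes the proof of Theorem 1. ■

In particular, if $U\le1/2$ then

$$m\le2C_1U,\qquad Z\le CU,\qquad\mathbb E[q^\kappa]\le C(q). \tag{4.5}$$

## 5 APPROXIMATION BY CUTS

Let $\mathcal F$ be either the family of all cuts or the family of cuts that separate two given nodes. Let $z$ be the expected number of failed cuts in $\mathcal F$.

For $k\ge3$, consider the ordered partitions $\mathcal P=(A_1,\dots,A_k)$ of $V$ into nonempty sets such that the cuts defined by $A_1$ and $A_2$ belong to $\mathcal F$. Write $\partial\mathcal P$ for the links joining different parts, and put

$$Y_k=\sum_{\mathcal P}\mathrm e^{-w(\partial\mathcal P)} .$$

This is the expected number of such partitions for which all of $\partial\mathcal P$ fails. That number is a function of $\Pi$ and is at most $k^\kappa$. In particular, $z$ and $Y_k$ are preserved in expectation by exposure.

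### 5.1 Small networks

We use two published results.

- *Tree packing* (Tutte and Nash-Williams; see [21, Chapters 50–51]). If every cut has weight at least $c>0$, there is a random spanning tree $T$ with $\Pr(e\in T)\le2w_e/c$ for every $e$. Its use for cuts follows [12, 4].
- *Finner's inequality* [6]. If $f_1,\dots,f_k\ge0$ are functions of finitely many discrete variables, and each variable is an argument of exactly two of them, then $\sum\prod_if_i^{1/2}\le\prod_i(\sum f_i)^{1/2}$. Each sum is over the variables that occur in its summand.

Gladkov [8] obtained an inequality with a similar exponent for three-point *connection* probabilities.

**Proposition 5.** Let $a,b\ge1$. If $m\le\zeta\le1/2$ and $n\le\zeta^{-b}$, then

$$Y_k\le C(k,a,b)\big(z\,\zeta^{k/2-1}+\zeta^a\big).$$

**Proof.** Assume $n\ge k$, since otherwise $Y_k=0$. Put $t=(1+b)^{-2}$. Call $\mathcal P$ *heavy* if $w(\partial\mathcal P)>(a/t)\ln(1/\zeta)$, and *light* otherwise.

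*Heavy partitions.* Proposition 1 with $u=w$ shows that, under the weights $(1-t)w$, the value of $m$ is at most $\zeta^{1-\sqrt t}n^{\sqrt t}\le1$. Theorem 1 then gives

$$\sum_{\mathcal P}\mathrm e^{-(1-t)w(\partial\mathcal P)}\le k\,\mathrm e^{\lambda(k)}.$$

Heavy partitions therefore contribute at most $k\,\mathrm e^{\lambda(k)}\zeta^a$ to $Y_k$.

*Light partitions.* Each cut fails with probability at most $U\le m\le\zeta$, so its weight is at least $\ln(1/\zeta)$. The random tree from the packing thus satisfies $\mathbb E|T\cap\partial\mathcal P|\le2a/t$ for every light $\mathcal P$. By Jensen's inequality, light partitions contribute at most

$$(k-1)^{2a/t}\;\mathbb E_T\sum_{\mathcal P}\mathrm e^{-w(\partial\mathcal P)}(k-1)^{-|T\cap\partial\mathcal P|}. \tag{5.1}$$

Fix $T$. Each nonempty $I\subseteq T$ equals $T\cap\partial S$ for exactly one cut $S$. For pairwise disjoint, possibly empty, sets $I_1,\dots,I_{k-1}\subseteq T$ with nonempty union $I$, define

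$$f(I_1,\dots,I_{k-1})=\mathrm e^{-w(\partial S)}(k-1)^{-|I|}.$$

Put $f=0$ for all other arguments. Since $I$ can be split in $(k-1)^{|I|}$ ways, $\sum f=Z$. Let $f_1=f_2=f\cdot\mathbf 1_{S\in\mathcal F}$, each of which sums to $z$, and let $f_i=f$ for $i\ge3$.

For a partition $\mathcal P$, let $I_{ij}=I_{ji}$ be the set of tree links between $A_i$ and $A_j$. These sets determine the $k$ cuts $\{A_i,V\setminus A_i\}$. As $k\ge3$, they determine $\mathcal P$. Every link of $\partial\mathcal P$ belongs to exactly two of the sets $\partial A_i$, so the summand in (5.1) equals

$$\prod_{i=1}^kf_i\big((I_{ij})_{j\ne i}\big)^{1/2}.$$

Finner's inequality bounds the sum by $zZ^{k/2-1}$. By (4.5), $Z\le C\zeta$. ■

### 5.2 Networks of any size

**Proposition 6.** If $U\le1/2$ and $a\ge1$ is an integer, then

$$Y_k\le C(k,a)\big(z\,U^{k/2-1}+U^a\big).$$

**Proof.** Assume $n\ge2$ and put $\zeta=(2C_1+1)U$. Since $Y_k\le\mathbb E[k^\kappa]\le C(k)$, we may assume that $U$ is small enough to give $\zeta\le1/2$ and $\zeta^2\le U$.

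Apply Proposition 4 with $K=\lceil(8a+8)\ln(1/U)\rceil$. By (4.5), (3.6) and Chebyshev's inequality,

$$\Pr\big(m(G^*)>\zeta\big)\le C_0\mathrm e^{-K/4}m/U^2\le CU^{2a}.$$

The number of nodes of a network is at most its number of components plus its number of surviving links. The number $n^*$ of nodes of $G^*$ therefore satisfies

$$\mathbb En^*\le1+m+\mathbb E\,w^*(E)\le C\mathrm e^{2K}.$$

By Markov's inequality, $\Pr(n^*>U^{-18a-16})\le CU^{2a}$.

Let $\Omega$ be the event that $m(G^*)\le\zeta$ and $n^*\le U^{-18a-16}$. On $\Omega$, Proposition 5 applies to $G^*$ with $b=36a+32$. If the two nodes defining $\mathcal F$ have been merged, then $Y_k(G^*)=0$ and the bound is trivial. Since $\mathbb E\,z(G^*)=z$,

$$\mathbb E[\mathbf 1_\Omega Y_k(G^*)]\le C(k,a)\big(z\zeta^{k/2-1}+\zeta^a\big).$$

On the complement, Cauchy–Schwarz and (4.5) give

$$\mathbb E[\mathbf 1_{\Omega^c}Y_k(G^*)]\le\mathbb E[\mathbf 1_{\Omega^c}k^\kappa]\le\Pr(\Omega^c)^{1/2}\,\big(\mathbb E[k^{2\kappa}]\big)^{1/2}\le C(k)U^a .$$

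The two left-hand sides add up to $Y_k$. ■

### 5.3 Proof of Theorem 2

For (b), take $\mathcal F$ to be all cuts and $a=k$. Then $\Pr(\kappa\ge k)\le Y_k$ and $z=Z\le CU$, so Proposition 6 gives the claim.

For (a) and (c), let $N$ be the number of failed cuts in $\mathcal F$. If $N\ge2$, then $\kappa\ge3$, and each failed cut has a side containing at least two components. Splitting that side along components and ordering the parts suitably produces a partition counted by $Y_3$. Each partition arises from at most three cuts. Hence

$$0\le z-\Pr(N\ge1)\le\mathbb E[N\mathbf 1_{\kappa\ge3}]\le3Y_3\le C(a)\big(z\sqrt U+U^a\big). \tag{5.2}$$

Taking all cuts and $a=2$ proves (a).

For the cuts separating $s$ from $t$, we have $\Pr(N\ge1)=\sigma_{st}$. If $C(a)\sqrt U\le1/2$, then (5.2) gives $z_{st}\le2\sigma_{st}+2C(a)U^a$. Substituting this back into (5.2) proves (c). Otherwise $U$ is bounded below in terms of $a$, and (c) follows from $z_{st}\le Z\le C$ by enlarging the constant. ■

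## 6 SCENARIO GENERATION

### 6.1 Reformulation

Let $g_S\le d$ be the total penalty of the pairs separated by the cut $S$, and define

$$\widehat F(x)=\sum_{\text{cuts }S}g_S\,\mathrm e^{-w^0(\partial S)}\exp\Big(-\sum_{e\in\partial S}\delta_ex_e\Big).$$

This function is convex, and it equals $\sum_id_iz_{s_it_i}$ evaluated at the weights $w(x)$. Reinforcement can only lower $U$, so Theorem 2(c) gives

$$0\le\widehat F(x)-F(x)\le C(a)\big(\sqrt{U_0}\,F(x)+U_0^ad\big)\qquad\forall x\in[0,1]^E. \tag{6.1}$$

### 6.2 Proof of Theorem 3

By (6.1), it suffices to approximate $\widehat F$ uniformly within $C(a)U_0^ad$. Let $c$ be the minimum cut weight under $w^0$, so that $U_0\ge\mathrm e^{-c}$. We separate an enumeration case and a sampling case, as in [11].

*Case 1: $c\ge4\ln n$.* For each integer $j\ge1$, there are at most $n^{2j}$ cuts of weight at most $jc$ [15]. Cuts can be listed in order of weight with polynomial delay [23].

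Keep the terms of $\widehat F$ with $w^0(\partial S)\le(2a+1)c$. The omitted terms add up to at most

$$d\sum_{j\ge2a+1}n^{2j+2}\mathrm e^{-jc}\le d\,\mathrm e^{c/2}\sum_{j\ge2a+1}\mathrm e^{-jc/2}\le2d\,\mathrm e^{-ac}\le2dU_0^a .$$

*Case 2: $c<4\ln n$.* Put $\tau=n^{-4a}\le U_0^a$. As in [7], we draw configurations from the unreinforced distribution; compare also the estimator of [13]. To each configuration we associate

$$Q(x)=\mathbf 1_{2^\kappa\le1/\tau}\sum_{S\text{ failed}}g_S\exp\Big(-\sum_{e\in\partial S}\delta_ex_e\Big).$$

This function has at most $1/\tau$ terms and takes values in $[0,d/\tau]$. Without the indicator, its mean would be $\widehat F(x)$. By (4.5), the bias is at most

$$d\,\mathbb E[2^\kappa\mathbf 1_{2^\kappa>1/\tau}]\le d\tau\,\mathbb E[4^\kappa]\le Cd\tau .$$

Let $\Delta=1+\sum_e\delta_e$. In the maximum norm, $Q$ is Lipschitz with constant $d\Delta/\tau$. Take a grid $\Gamma\subseteq[0,1]^E$ of mesh at most $\tau^2/\Delta$, with $\ln|\Gamma|=O(|E|\ln(2\Delta/\tau))$. Let $\widetilde F$ be the average of $\lceil\tau^{-4}\ln(6|\Gamma|)\rceil$ independent copies of $Q$.

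By Hoeffding's inequality, with probability at least $2/3$ we have $|\widetilde F-\mathbb EQ|\le\tau d$ on all of $\Gamma$. It follows that $|\widetilde F-\mathbb EQ|\le3\tau d$ on $[0,1]^E$. The function $\widetilde F$ has the form (2.4), with polynomially many terms. ■

### 6.3 Solution properties

Let $\epsilon=C(a)\sqrt{U_0}$ and $\eta=C(a)U_0^ad$, with the constant of (2.5). Write $v(P)$ for the optimal value of $(P)$.

**Corollary.** Suppose that (2.5) holds and that $\epsilon\le1/2$. Any minimizer $\tilde x$ of $r^Tx+\widetilde F(x)$ over $X$ satisfies

$$r^T\tilde x+F(\tilde x)\le(1+4\epsilon)\,v(P)+4\eta .$$

**Proof.** Let $J=r^Tx+F$ and $\widetilde J=r^Tx+\widetilde F$. Since $r^Tx\ge0$, we have $(1-\epsilon)J-\eta\le\widetilde J\le(1+\epsilon)J+\eta$. Hence $(1-\epsilon)J(\tilde x)\le(1+\epsilon)v(P)+2\eta$, and the claim follows from $\epsilon\le1/2$. ■

When $X$ is convex, the approximate problem is a convex program of polynomial size. When $X$ is binary, it is a sum-of-exponentials model to which the cut generation algorithm of [7] applies, now with polynomially many scenarios. We do not claim that this integer program can be solved in polynomial time.

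## 7 CONCLUSIONS

In a network that stays connected with probability at least one half, adding the failure probabilities of all cuts gives the disconnection probability with relative error $O(\sqrt U)$, whatever the size of the network. The probability of $k$ or more components is at most of the order attained by a cycle with the same value of $U$. For disconnection penalties, these facts allow the exponential reformulation of [7] to work with polynomially many cuts and to remain approximately valid at fractional decisions.

### 7.1 Future work and extensions

a) Determine the best constant in Theorem 2(a). Ours is too large to give a useful numerical certificate.

b) Incorporate capacities and transportation costs, which can be affected by failures that leave the network connected.

c) Identify the forms of correlation among failures under which the bounds persist.

## ANNEX A: An inequality for partial exposure

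The following is an instance of the restricted hypercontractivity of Nourdin, Peccati and Yang [18]. We include an elementary proof.

**Proposition 7.** Let $f\ge0$ be a nonincreasing function of the set of surviving links. Let $\omega$ be the set drawn in an exposure with $v_e\in\{0,w_e/3\}$ for all $e$. Then

$$\|\mathbb E[f\mid\omega]\|_2\le\|f\|_{3/2}.$$

**Proof.** *One link.* The case $v=0$ is Jensen's inequality. Otherwise, scale $f$ to equal $1$ on failure and $y\in[0,1]$ on survival. Put $\rho=\mathrm e^{-w/3}$ and $\bar f=\mathbb Ef\ge\rho^3$. Then

$$\operatorname{Var}f=\rho^3(1-\rho^3)(1-y)^2,\qquad\operatorname{Var}\mathbb E[f\mid\omega]=\rho^5(1-\rho)(1-y)^2 .$$

Since $1+\rho\ge2\sqrt\rho$,

$$\operatorname{Var}\mathbb E[f\mid\omega]=\frac{\rho^2}{1+\rho+\rho^2}\operatorname{Var}f\le\tfrac12\bar f^{1/2}\operatorname{Var}f .$$

The function $s^{3/2}-\frac38s^2$ is convex on $[0,1]$, so $\mathbb Ef^{3/2}\ge\bar f^{3/2}+\frac38\operatorname{Var}f$. By the convexity of $s^{4/3}$,

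$$\|f\|_{3/2}^2\ge\bar f^2+\tfrac12\bar f^{1/2}\operatorname{Var}f\ge\|\mathbb E[f\mid\omega]\|_2^2 .$$

*Several links.* We argue by induction. Let $T_1$ and $T'$ be the conditional expectation operators for the first link and for the remaining links. For a state $\xi_1$ of the first link, put $g(\xi_1)=\|f(\xi_1,\cdot)\|_{3/2}$, which is nonincreasing.

For each exposed state $\omega_1$, the induction hypothesis and Minkowski's inequality give

$$\|T'T_1f(\omega_1,\cdot)\|_2\le\|T_1f(\omega_1,\cdot)\|_{3/2}\le T_1g(\omega_1).$$

The one-link case now yields $\|T'T_1f\|_2\le\|T_1g\|_2\le\|g\|_{3/2}=\|f\|_{3/2}$. ■
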